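# Reverse Experience Replay Needs a Long Buffer and a Decaying Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kowshik, Nagaraj and Netrapalli showed that SGD with reverse experience replay (SGD-RER) learns a $d$-dimensional linear system from $T$ streaming samples with the optimal prediction error $d^2/T$, plus terms that depend on the mixing time $\tau$. We study the burn-in, the horizon after which those terms are of lower order. On one explicit diagonal system, every choice of constant step size, buffer, gap and averaging weights has error $\Omega(d^3\tau^2/T^2)$. The burn-in is therefore $\Omega(d\tau^2)$, and this is tight up to logarithms for normal transition matrices. Plain SGD obeys the same lower bound under every non-increasing schedule. In contrast, SGD-RER with a halving schedule has burn-in $\tilde O(d\tau)$ on normal systems. This gain requires a buffer almost as long as the mixing time: with buffer length $B$, the last iterate of every non-increasing schedule has burn-in $\tilde\Omega(d\tau^2/B)$.

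## 1 Introduction

We consider a linear dynamical system with an unknown transition matrix $A\in\mathbb R^{d\times d}$:
$$X_{t+1}=AX_t+\eta_t,\qquad \eta_t\overset{iid}{\sim}\mathcal N(0,I).\tag{1}$$
The task is to estimate $A$ in one pass over a single trajectory, using gradients of the squared loss.

Jain, Kowshik, Nagaraj and Netrapalli [1] introduced SGD-RER for this task. It cuts the stream into buffers and runs SGD backwards in time within each. Their bound on the prediction error has the optimal leading term $d^2/T$. Its remaining terms grow with the mixing time $\tau$. On the systems considered here, their Theorem 6 gives the optimal rate in the worst case once $T\gtrsim d\tau^{5/2}$, up to logarithms.

Their analysis uses a buffer of length about $\tau\log T$. It also uses a constant step size that is smaller than the stability limit by a factor of the buffer length, although their experiments drop this restriction. We ask how far the burn-in can be reduced, and whether the small step and the long buffer are necessary. Our answers, up to logarithms, are as follows.

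| Method | Step sizes | Burn-in | Theorem |
|---|---|---|---|
| SGD-RER, best buffer and averaging | constant | $\Theta(d\tau^2)$ | 1, 4(a) |
| Plain SGD, any averaging | non-increasing | $\Omega(d\tau^2)$ | 2 |
| SGD-RER, buffer $B$, last iterate | non-increasing | $\Omega(d\tau^2/B)$ | 3 |
| SGD-RER, $B\asymp\tau\log T$, last iterate | halving | $O(d\tau)$ | 4(b) |

No tuning of the constant-step algorithm escapes the lower bound that applies to plain SGD. Reversal saves a factor of $\tau$ when it is combined with a decaying step size and a long buffer.

**Related Work.** The closest lower bounds are due to Nagaraj et al. [2], for forward SGD with a constant step in regression on Markov covariates. They construct finite chains on which the bias is proportional to the step size, or the variance is inflated by the step size times the mixing time. They also show that the initial error decays slowly on Gaussian autoregressive covariates. These are precursors of the mechanisms below. They do not cover reverse replay, varying steps, or model (1), in which the noise also drives the covariates. The bias and excess variance of Markovian stochastic approximation have been characterized asymptotically for a fixed chain [3–6]. Our bounds hold at finite horizons, uniformly over the tuning.

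Upper bounds for stochastic approximation with dependent data include [7–9] and, with a replay buffer, [10]. Jiang, Li and Xue [11] study larger steps for reverse replay in Q-learning through the contraction of the initial error. Theorem 1 identifies a different obstacle to large steps, namely the variance. Offline least squares does not need mixing [12, 13], and our lower bounds concern the SGD family only. The halving schedule is that of Ge et al. [14] for independent data. We know of no earlier lower bound on the buffer length of reverse replay.

**Paper Organization.** Sections 2 and 3 define the problem and the algorithms. Section 4 states the results and Section 5 explains the arguments. The appendix contains full proofs.

## 2 Problem Setting and Notation

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines. Put $L=\log T$.

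**Assumption 1 (Stability).** $A$ is normal and $\|A\|^2\le 1-1/\tau$, where $\tau\ge2$.

**Assumption 2 (Stationarity).** The data $X_1,\dots,X_{T+1}$ form a stationary trajectory of (1).

**Assumption 3 (Size).** $d\ge20$ and $T\ge\max(d\tau,T_0)$, for a large absolute constant $T_0$.

The stationary law is $\pi=\mathcal N(0,G)$, where $G=(I-AA^\top)^{-1}$ satisfies $I\preceq G\preceq\tau I$. These systems meet the assumptions of [1].

**Problem Statement.** We measure the expected excess prediction error at stationarity,
$$\mathcal R(\hat A)=\mathbb E\|(\hat A-A)G^{1/2}\|_F^2 .$$
The benchmark is the minimax rate $d^2/T$ [1, Theorems 2 and 4]. By *burn-in* we mean the horizon beyond which the worst-case risk is within logarithmic factors of this rate.

## 3 Algorithm

Following [1], we use a norm threshold $R=C_0d\tau L$. The absolute constant $C_0\ge10$ is fixed so that $\mathbb P(\chi_d^2>C_0dL)\le T^{-200}$. Let $\bar X_t=X_t\mathbf 1[\|X_t\|^2\le R]$.

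Choose a buffer length $B\ge1$ and a gap $u\ge1$, with $S=B+u\le T$, and put $N=\lfloor T/S\rfloor$. Choose deterministic steps $\gamma_1,\dots,\gamma_N\in[0,1/R]$ and deterministic weights $a_b\ge0$ that sum to one.

**Algorithm 1 (SGD-RER).**

1. Set $W=0$.
2. For $b=1,\dots,N$, visit the times in $I_b=\{(b-1)S+1,\dots,(b-1)S+B\}$ in decreasing order. At time $t$, update
$$W\leftarrow W+\gamma_b(X_{t+1}-W\bar X_t)\bar X_t^\top .$$
Let $W_b$ be the iterate after buffer $b$.
3. Return $\hat A=\sum_ba_bW_b$.

*Plain SGD* is the same procedure with $B=1$ and $u=0$. The *last iterate* corresponds to $a_N=1$.

The algorithm of [1] uses a constant step and a uniform tail average, and our $\gamma$ is their $2\gamma$. They return zero when a sample exceeds the threshold, whereas we skip that sample. This changes the risk by less than $T^{-20}$.

## 4 Main Results

Let $m=\lfloor d/5\rfloor$ and $\rho=\sqrt{1-1/\tau}$, and define
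$$A_\tau=\operatorname{diag}\big(\rho I_m,\ \tfrac12I_m,\ 0_{d-2m}\big).$$
We call the three groups of coordinates *slow*, *fast* and *white*.

**Theorem 1 (Constant steps).** *Let $A=A_\tau$. For every $B,u\ge1$, every constant step $\gamma\in[0,1/R]$ and all averaging weights, SGD-RER satisfies*
$$\mathcal R(\hat A)\ge c\,\frac{d^2}{T}\cdot d\tau^2\max\Big(\gamma,\frac1T\Big).$$

**Theorem 2 (No reversal).** *Let $A=A_\tau$. For all non-increasing steps and all averaging weights, plain SGD satisfies*
$$\mathcal R(\hat A)\ge c\,\frac{d^2}{T}\cdot\frac{d\tau^2}{T}.$$

**Theorem 3 (Short buffers).** *Let $1\le u\le B\le c\tau/L$. There is a diagonal $A$ satisfying Assumption 1, depending only on $(d,\tau,S,T)$, such that for all non-increasing steps the last iterate of SGD-RER satisfies*
$$\mathcal R(W_N)\ge \frac{c}{L^5}\,\frac{d^2}{T}\cdot\min\Big(\frac{T}{d\tau},\ \frac{d\tau^2}{BT}\Big).$$

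These bounds have three consequences.

1. The system is fixed before the steps and weights are chosen. Tuning them with knowledge of $A$ therefore does not help.
2. With a constant step, the optimal rate forces $\gamma\lesssim1/(d\tau^2)$. Up to a factor $L^2$, this is the restriction $\gamma RB\lesssim1$ of [1]. A step of order $1/R$, as in their experiments, loses a factor $\Omega(\tau/L)$ on $A_\tau$.
3. Theorem 3 excludes the optimal rate throughout $d\tau\ll T\ll d\tau^2/B$, up to logarithms. A burn-in of $\tilde O(d\tau)$ for the last iterate thus requires $B=\tilde\Omega(\tau)$.

The next theorem shows what a long buffer achieves.

**Theorem 4 (Upper bounds).** *Let $A$ satisfy Assumption 1 and take $B=u=\lceil300\tau L\rceil$.*

*(a) For a constant step with $CL/T\le\gamma\le1/R$, the uniform average over $b>N/2$ satisfies*
$$\mathcal R(\hat A)\le C\,\frac{d^2}{T}\big(1+\gamma d\tau^2L^2\big).$$

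*(b) Let $K=\lceil\log_2\tau\rceil$ and let $C_1$ be a large absolute constant. Run epochs $k=0,\dots,K-1$ of $\lfloor N/K\rfloor$ buffers each, with step $2^{-k}C_1KL/T$ in epoch $k$ and step zero afterwards. If $T\ge Cd\tau L^5$, then*
$$\mathcal R(W_N)\le C\,d^2L^3/T .$$

Part (a) matches the step-size dependence in Theorem 1 up to $L^2$. Part (b) and Theorem 2 separate reverse replay from plain SGD on the same system. For fixed $d$ and $\tau=T^\xi$, a constant step attains the optimal rate when $\xi<1/2$ and cannot when $\xi>1/2$. The halving schedule attains it, up to logarithms, for every $\xi<1$.

## 5 Idea Behind Proofs

**Small steps.** The fast rows of $A$ are at distance $1/2$ from the initial point. They are learned only if the steps sum to at least a constant. In particular, a constant step must be $\Omega(1/T)$.

**Large constant steps.** Each update moves a row along the current state. The part of its slow component orthogonal to that state does not move, and the slow state turns very slowly. Errors of variance $\gamma$ therefore persist for about $d\tau$ samples, which limits the gain from averaging. To prove this for all buffers and gaps, we show that the transfer operator of a reversed buffer is self-adjoint, and we exhibit a nearly invariant vector field.

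**Bias across buffers.** Reversal stops a noise term from entering later updates within its own buffer. A coordinate whose memory exceeds the buffer still carries that noise into the next one. The slow coordinates amplify this feedback by $d\tau$. They act as a locally fitted intercept, so the effect resembles the dynamic-panel bias of Nickell [15]. We compute it directly for plain SGD and by a perturbation argument for short buffers.

**Decaying steps.** A direction with stationary variance $g$ is fitted while the step is about $1/(gT)$. The smaller steps that follow disturb it very little. Fast and slow directions can thus be learned with different steps.

## 6 Conclusion

On normal systems, the burn-in of constant-step SGD-RER is $\tilde\Theta(d\tau^2)$. Decaying steps reduce it to $\tilde O(d\tau)$, and for the last iterate a buffer of length $\tilde\Theta(\tau)$ is necessary and sufficient for this reduction. We have not proved an upper bound matching Theorem 3 for $B\ll\tau$, nor extended that theorem to averaged iterates. Extending Theorem 4 to non-normal matrices is also open.

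## Organization of the appendix

Section A collects common tools. Sections B, C, D and E prove Theorems 1, 2, 3 and 4 respectively.

## A Basic Lemmas and Notations

For $t\in I_b$, let $P_t=I-\gamma_b\bar X_t\bar X_t^\top$, so that $0\preceq P_t\preceq I$. Define
$$H_b=P_{(b-1)S+B}\cdots P_{(b-1)S+1},\qquad \Gamma_b=B(\gamma_1+\dots+\gamma_b).$$

**Lemma 5.** *Suppose $\gamma\ge0$ and $\gamma\|x\|^2\le1$. Then:*

*(i) $\gamma\langle x,v\rangle^2\le\|v\|^2-\|v-\gamma\langle x,v\rangle x\|^2\le2\gamma\langle x,v\rangle^2$.*

*(ii) $\|v+\gamma(y-\langle x,v\rangle)x\|^2\le\|v\|^2+\gamma y^2-\gamma\langle x,v\rangle^2$.*

*(iii) If $v$ is a function of $(X_s)_{s\ne t}$, then $\mathbb E\langle X_t,v\rangle^2\ge\frac12\mathbb E\|v\|^2$.*

*Proof.* Expanding the squares gives (i) and (ii); the latter is the energy inequality of [16]. For (iii), extend the process to all integer times. Given all other states, $X_t$ is Gaussian with precision $I+A^\top A\preceq2I$. ∎

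**Negligible errors.** By (ii), every iterate satisfies $\|W\|_F^2\le\sum_t\|X_{t+1}\|^2/R$. So for each fixed $p$, the $L^p$ norms of $\|W\|_F^2$ and $\|X_t\|^2$ are $O(T)$. Since $\mathbb P(\bar X_t\ne X_t)\le T^{-200}$, Hölder's inequality shows that inserting or removing a truncation changes each expectation or $L^2$ norm below by at most $T^{-40}$. We write $\varepsilon$ for such errors and their sums. Throughout, $|\varepsilon|\le T^{-20}$.

For example, if $\|v\|^2\le\tau$ and $v$ is a function of the states other than $X_t$, then (i) and (iii) give
$$\mathbb E\|P_tv\|^2\le(1-\gamma_b/2)\,\mathbb E\|v\|^2+\varepsilon.\tag{2}$$

**Bias–variance decomposition.** Each update sends $W-A$ to $(W-A)P_t+\gamma_b\eta_t\bar X_t^\top$. For a fixed vector $v$ and $t\in I_b$, define
$$\psi^b=\sum_{l\ge b}a_lH_{b+1}\cdots H_lv,\qquad \psi_t=P_{t-1}\cdots P_{(b-1)S+1}\psi^b,\qquad z_t=\gamma_b\langle\bar X_t,\psi_t\rangle .$$
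Empty products equal $I$. Unrolling the updates gives
$$(\hat A-A)v=-AH_1\psi^1+\sum_t\eta_tz_t.\tag{3}$$
The vector $\psi_t$ is a function of the covariates processed after $X_t$. Write $V_j=\sum_t\mathbb Ez_t^2$ when $v=e_j$.

**Lemma 6.** *If $u\ge1$, $A$ is diagonal and $A_{ii}=0$, then $\mathbb E\hat A_{ij}^2=V_j$.*

*Proof.* By (3), $\hat A_{ij}=\sum_tX_{t+1,i}z_t$. The standard Gaussian $X_{t+1,i}$ is independent of all other entries of the trajectory. Since $u\ge1$, the state $X_{t+1}$ is used as a covariate before $X_t$ or not at all. Hence $X_{t+1,i}$ is jointly independent of $z_t$ and of all summands processed after $t$. The cross terms vanish. ∎

**Lemma 7.** *Let $A$ be diagonal with $m$ entries equal to $1/2$. For SGD-RER or plain SGD, if $\sum_{b:\Gamma_b\ge1/100}a_b\le1/50$, then $\mathcal R(\hat A)\ge m/16$.*

*Proof.* Fix $i$ with $A_{ii}=1/2$, so $\mathbb EX_{t,i}^2=4/3$. Let $w$ be row $i$ of the iterate just before time $t$ is processed.

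For SGD-RER, $w$ is a function of states other than $X_t$. For plain SGD, $w=w'+\gamma_{t-1}X_{t,i}\bar X_{t-1}$, where $w'$ is such a function. In that case $\|w-w'\|$ and $|\langle w-w',\bar X_t\rangle|$ are at most $|X_{t,i}|$. In both cases, Lemma 5(iii) gives $\mathbb E\langle w,\bar X_t\rangle^2\ge\frac18\mathbb E\|w\|^2-2$.

By Lemma 5(ii), the next iterate has second moment at most $(1-\gamma_b/8)\mathbb E\|w\|^2+4\gamma_b$. Thus $\mathbb E\|w\|^2\le32$ at all times. Lemma 5(ii) also gives $\mathbb E\|w\|^2\le\frac43\Gamma_b$ after buffer $b$.

Row $i$ of $\hat A$ therefore has $L^2$ norm at most $\sqrt{4/300}+\sqrt{32}/50<1/4$. Row $i$ of $A$ has norm $1/2$, and $G\succeq I$. Summing over the $m$ rows proves the claim. ∎

**The Markov operator.** Let $\mathcal H=L^2(\pi;\mathbb R^d)$ and $Qf(x)=\mathbb E[f(X_2)\mid X_1=x]$. Norms and inner products of vector fields are taken in $\mathcal H$, and vectors are identified with constant fields. If $A$ is diagonal and nonnegative, the chain is reversible. The Hermite polynomials then diagonalize $Q$ with eigenvalues $\prod_iA_{ii}^{k_i}$, so $0\preceq Q\preceq I$.

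## B Constant Step Size: Proof of Theorem 1

Fix a slow coordinate $j$ and put $e=e_j$. Studying an average through a spectral measure is classical for reversible chains [17]. The next lemma makes this possible for reversed buffers.

**Lemma 8.** *Let $\sigma=1344S/(m\tau)$. There is a probability measure $\mu$ on $[-1,1]$ such that*
$$\mathbb E[e^\top H_1\cdots H_ne]=\int\lambda^n\,d\mu\quad(n\ge0),\qquad \int\lambda\,d\mu\ge0,\qquad \mu(\lambda\ge1-\sigma)\ge\tfrac7{16}.$$

*Proof.* **Self-adjointness.** Let $H=P_B\cdots P_1$ and $\mathcal Kf(x)=\mathbb E[Hf(X_B)\mid X_1=x]$. Transposing and then reversing time gives
$$\langle h,\mathcal Kf\rangle=\mathbb E[f(X_B)^\top P_1\cdots P_Bh(X_1)]=\mathbb E[f(X_1)^\top Hh(X_B)]=\langle f,\mathcal Kh\rangle .$$
So $\mathcal K$ is a self-adjoint contraction. The same holds for $\mathcal T=J\mathcal KJ$, where $J=Q^{(u+1)/2}$. The Markov property and $Je=e$ give $\mathbb E[e^\top H_1\cdots H_ne]=\langle e,\mathcal T^ne\rangle$. Let $\mu$ be the spectral measure of $\mathcal T$ at $e$.

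Let $\mathcal P$ be multiplication by $I-\gamma xx^\top\mathbf 1[\|x\|^2\le R]$. Put $M=\mathcal P^{1/2}Q\mathcal P^{1/2}$, so $0\preceq M\preceq I$. For every $f$,
$$\mathbb E[f(X_B)^\top Hf(X_1)]=\langle\mathcal P^{1/2}f,M^{B-1}\mathcal P^{1/2}f\rangle.\tag{4}$$
Taking $f=e$ shows that $\int\lambda\,d\mu\ge0$.

**A nearly invariant field.** Let $s$ be the projection of $x$ on the slow coordinates, and set
$$f(x)=e-s_js/\|s\|^2 .$$
Then $\langle f(x),x\rangle=0$, so $\mathcal P^{1/2}f=f$. Also $\|f-e\|^2=1/m\le1/4$.

Let $\varphi$ be the angle between consecutive slow states $s$ and $\rho s+\eta$. Then $\sin\varphi\le\|\eta\|/(\rho\|s\|)$. By symmetry among the slow coordinates,
$$\mathcal E:=\langle f,(I-Q)f\rangle=\tfrac12\mathbb E\|f(X_2)-f(X_1)\|^2=\frac{\mathbb E\sin^2\varphi}{m}\le\frac{1}{\rho^2\tau(m-2)}\le\frac4{m\tau}.$$
Put $h=Jf$. The inequality $1-x^k\le k(1-x)$ on $[0,1]$ gives
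$$\|h-f\|^2\le\|f\|^2-\|h\|^2\le S\mathcal E,\qquad \mathbb E\|f(X_B)-f(X_1)\|^2\le2S\mathcal E .$$

**Exchanging the endpoints.** For random vectors $U,U'$, define
$$D(U,U')^2=\mathbb E\big[\|U\|^2+\|U'\|^2-2U^\top HU'\big].$$
Since $\|H\|\le1$, this is a nonnegative quadratic form in the pair $(U,U')$. Hence $D$ is a seminorm, and it is bounded by $\|U\|_{L^2}+\|U'\|_{L^2}$. By (4),
$$D(f(X_B),f(X_1))^2=2\langle f,(I-M^{B-1})f\rangle\le2B\langle f,(I-M)f\rangle\le2S\mathcal E .$$
The triangle inequality now yields $D(h(X_1),h(X_B))\le(3\sqrt2+2)\sqrt{S\mathcal E}$. Therefore
$$\langle f,(I-\mathcal T)f\rangle=\|f\|^2-\|h\|^2+\tfrac12D(h(X_1),h(X_B))^2\le21S\mathcal E\le\sigma/16 .$$
Let $\Pi$ be the spectral projector of $\mathcal T$ on $\{\lambda<1-\sigma\}$. Then $\|\Pi f\|\le1/4$, and so $\|\Pi e\|\le3/4$. ∎

**Lemma 9.** *For all $\alpha_1,\dots,\alpha_N\ge0$,*
$$\sum_{b,l}\alpha_b\alpha_l\int\lambda^{|b-l|}d\mu\ge c\,\frac{m\tau}{T}\Big(\sum_b\alpha_b\Big)^2.$$

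*Proof.* The Toeplitz matrix $(\lambda^{|b-l|})$ has the Poisson kernel as its symbol, so it dominates $\frac{1-|\lambda|}{1+|\lambda|}I\succeq0$. We may therefore discard any part of $\mu$.

Suppose $\sigma\le1/2$, and keep only $\lambda\ge1-\sigma$. Split the indices into at most $1+2\sigma N\le CT/(m\tau)$ intervals of diameter at most $1/(2\sigma)$. All entries of the matrix are nonnegative, and those within an interval are at least $1/2$. Cauchy–Schwarz gives the claim.

Suppose $\sigma>1/2$. Since $\int\lambda\,d\mu\ge0$, we have $\mu(\lambda\ge-1/2)\ge1/3$. The sum is then at least $\frac19\sum\alpha_b^2\ge(\sum\alpha_b)^2/(9N)$, and $1/N\ge S/T\ge cm\tau/T$. ∎

*Proof of Theorem 1.* The claimed bound is at most $cd$, because $\gamma$ and $1/T$ are at most $1/(d\tau)$. By Lemma 7, we may assume $\sum_{b\ge k_0}a_b>1/50$, where $k_0$ is the first index with $\gamma Bk_0\ge1/100$. In particular, $\gamma\ge1/(100T)$.

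Square the recursion $\psi^b=a_be+H_{b+1}\psi^{b+1}$ and sum over $b\ge k$. Stationarity gives
$$\mathbb E\|\psi^k\|^2+\sum_{b>k}\mathbb E\big(\|\psi^b\|^2-\|H_b\psi^b\|^2\big)=\sum_{b,l\ge k}a_ba_l\int\lambda^{|b-l|}d\mu .$$
By Lemma 5(i), the factor $P_t$ lowers the squared norm by at most $2z_t^2/\gamma$. So Lemma 9 provides an absolute $c_1>0$ such that, for every $t$ in the first $k_0$ buffers,
$$\mathbb E\|\psi_t\|^2+2V_j/\gamma\ge c_1m\tau/T .$$
Either $V_j\ge c_1\gamma m\tau/(4T)$, or $\mathbb E\|\psi_t\|^2\ge c_1m\tau/(2T)$ for all these $t$. In the second case, Lemma 5(iii) gives
$$V_j\ge\gamma^2Bk_0\big(c_1m\tau/(4T)-\varepsilon\big).$$
In both cases $V_j\ge c\gamma m\tau/T$.

Apply Lemma 6 to $m$ white rows and the $m$ slow columns, for which $G_{jj}=\tau$. We obtain $\mathcal R\ge c\gamma m^3\tau^2/T$. Since $\gamma\ge1/(100T)$, the theorem follows. ∎

## C Plain SGD: Proof of Theorem 2

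Fix a white coordinate $i$ and write $y_b=X_{b,i}$. Let $w_b$ be row $i$ of $W_b$, viewed as a column, so that $w_b=P_bw_{b-1}+\gamma_by_{b+1}\bar X_b$. Put $\beta_b=-\mathbb Ew_{b,i}$. Then $\beta_1=0$ and
$$\beta_b=\beta_{b-1}+\gamma_b\,\mathbb E[y_b\langle X_b,w_{b-1}\rangle]+\varepsilon .$$
For $b\ge2$, write $w_{b-1}=w'+\gamma_{b-1}y_b\bar X_{b-1}$, where $w'=P_{b-1}w_{b-2}$. The variable $y_b$ is independent of $w'$, of $X_{b-1}$ and of the other coordinates of $X_b$. Hence
$$\mathbb E[y_b\langle X_b,w'\rangle]=-\beta_{b-1},\qquad \mathbb E[y_b^2\langle X_b,X_{b-1}\rangle]=\operatorname{Tr}(AG)\ge m\tau/2 .$$
It follows that
$$\beta_b=(1-\gamma_b)\beta_{b-1}+\gamma_b\gamma_{b-1}\operatorname{Tr}(AG)+\varepsilon .$$
For fixed $b$, let $p_l=\gamma_l\prod_{l<k\le b}(1-\gamma_k)$. Monotonicity gives $p_l\le\gamma_{l-1}$, so
$$\beta_b\ge\frac{m\tau}2\sum_{l=2}^bp_l^2-\varepsilon\ge\frac{m\tau}{2T}\Big(1-\prod_{l=2}^b(1-\gamma_l)\Big)^2-\varepsilon .$$
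Thus $\beta_b\ge-\varepsilon$ for all $b$. Since $\gamma_1\le1/200$, we also have $\beta_b\ge cm\tau/T$ whenever $\Gamma_b\ge1/100$.

By Lemma 7, we may assume that the latter indices carry weight above $1/50$. Then $-\mathbb E\hat A_{ii}\ge cm\tau/T$. Squaring and summing over the white coordinates proves the theorem. ∎

## D Short Buffers: Proof of Theorem 3

Let $g=4\cdot10^4SL$, which is at most $\tau$ by the assumption on $B$. Put $\theta=\sqrt{1-1/g}$ and take
$$A=\operatorname{diag}\big(\rho I_m,\ \tfrac12I_m,\ \theta I_m,\ \sqrt{1-1/S}\,I_m,\ 0_{d-4m}\big).$$
Define
$$\delta_b=\gamma_bBR,\quad r=\sqrt{g/R}\le1,\quad \kappa_b=\gamma_bBg=r^2\delta_b,\quad \omega=(BR)^{-1/2},\quad q=\frac S{8g}\asymp\frac1L .$$
Then $\theta^S\le1-2q$. Let $\delta_*=c_*L^{-4}$, where $c_*$ is a small absolute constant such that $\delta_*\le q/8$. By monotonicity, the buffers with $\delta_b>\delta_*$ form an initial segment $b\le b_0$. We distinguish two cases according to the total size of the remaining steps.

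### D.1 Variance: the case $\sum_{b>b_0}\kappa_b<100L$

Here $\Gamma_N-\Gamma_{b_0}<1/(400S)$. If $\Gamma_N<1/100$, Lemma 7 proves the theorem. Otherwise $\Gamma_{b_0}\ge1/200$.

Take $j$ with $G_{jj}=S$, so that $\psi^{b_0}=H_{b_0+1}\cdots H_Ne_j$. Apply Lemma 5(ii) to each factor, with $v=\psi_t-e_j$ and $y=-\bar X_{t,j}$. This gives
$$\mathbb E\|\psi^{b_0}-e_j\|^2\le S(\Gamma_N-\Gamma_{b_0})\le1/400,$$
so $\mathbb E\|\psi^{b_0}\|^2\ge1/2$.

By (2), the product $H_1\cdots H_{b_0}$ lowers this second moment by at least $\frac12(1-e^{-1/400})-\varepsilon$. Each of its factors lowers the squared norm by at most $2z_t^2/\gamma_b\le2BRz_t^2/\delta_*$. Hence $V_j\ge c\delta_*/(BR)$. Lemma 6 gives
$$\mathcal R\ge m^2S\cdot\frac{c\delta_*}{BR}\ge\frac{cd}{\tau L^5},$$
which is the first term of the minimum in Theorem 3.

### D.2 Bias: the case $\sum_{b>b_0}\kappa_b\ge100L$

Fix $i$ in the $\theta$ block. Write $e=e_i$, $y_t=X_{t,i}$ and $\xi_t=\eta_{t,i}$. Let $Z$ be the trajectory of all other coordinates, which is independent of $(y_t)$.

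Let $w_b$ be row $i$ of $W_b-A$, viewed as a column, and put $f_b(x)=\mathbb E[w_b\mid X_{bS+1}=x]$. The Markov property gives
$$f_b=\mathcal U_bf_{b-1}+n_b .$$
Here, writing $H=P_B\cdots P_1$ for a buffer with step $\gamma=\gamma_b$ and dropping the index $b$,
$$\mathcal Uf(x)=\mathbb E[H^\top f(X_1)\mid X_{S+1}=x],\qquad n(x)=\gamma\,\mathbb E\Big[\sum_{t=1}^B\xi_tP_1\cdots P_{t-1}\bar X_t\Bigm|X_{S+1}=x\Big].$$
We also need two fields that do not depend on the step:
$$n_*(x)=\mathbb E\Big[\sum_{t=1}^B\xi_tX_t\Bigm|X_{S+1}=x\Big],\qquad h(x)=\mathbb E\Big[\sum_{t=1}^By_tX_t\Bigm|X_1=x\Big].$$

Let $\mathcal H_0$ be the space of fields whose $i$th component is even in $x_i$ and whose other components are odd in $x_i$. Flipping the sign of coordinate $i$ preserves the law of the process. Hence $Q$ and $\mathcal U$ preserve $\mathcal H_0$, and $\mathcal H_0$ contains $e$, $n$, $n_*$ and every $f_b$.

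For $f\in\mathcal H_0$, let $f^\circ$ be its average over $x_i$, and let $f^\perp=f-f^\circ$. Then $f^\circ$ is $e$ times a function of the other coordinates. The operator $Q$ respects this decomposition, and the Hermite expansion gives $\|Q^Sf^\perp\|\le(1-2q)\|f^\perp\|$.

**Lemma 10.** *Let $f\in\mathcal H_0$ have $L^8$ norm at most $T$. Then:*

*(a) $\|(\mathcal Uf^\circ)^\circ-(1-\kappa)Q^Sf^\circ\|\le\delta\kappa\|f^\circ\|+\varepsilon$.*

*(b) $\|(\mathcal U-Q^S)f^\circ\|\le\delta r\|f^\circ\|$, $\ \|(\mathcal Uf^\perp)^\circ\|\le\delta r\|f^\perp\|$ and $\|(\mathcal U-Q^S)f^\perp\|\le\delta\|f^\perp\|$.*

*(c) $|\langle e,\mathcal Uf^\perp\rangle+\gamma\langle h,f^\perp\rangle|\le\delta^2r\|f^\perp\|+\varepsilon$ and $\gamma\|h\|\le\delta r$.*

*(d) $n^\circ=n_*^\circ=0$, $\ \|n\|\le\delta\omega$ and $\|n-\gamma n_*\|\le\delta^2\omega+\varepsilon$.*

*(e) $\langle h,Q^{kS}n_*\rangle\ge0$ for all integers $k\ge0$, and $\langle h,n_*\rangle\ge B^2m\tau/2$.*

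*Proof.* Let $Y=\gamma\sqrt R\sum_{t=1}^B|y_t|$. It is independent of $Z$, and $\mathbb EY^2\le\delta^2r^2=\delta\kappa$. By telescoping, any product $F$ of distinct factors among $P_1,\dots,P_B$ satisfies $\|F-I\|\le\delta$ and $\|Fe-e\|\le Y$. Applying these bounds in the identity $H-I=-\gamma\sum_tP_B\cdots P_{t+1}\bar X_t\bar X_t^\top$ gives
$$He=e-\gamma\sum_{t=1}^B\bar X_{t,i}\bar X_t+\zeta,\qquad \|\zeta\|\le\delta Y,\qquad|\zeta_i|\le Y^2.\tag{5}$$

(a) Take the $i$th component of (5) and condition on $Z$.

(b) By reversibility, $(\mathcal U-Q^S)f=\mathbb E[(H^\top-I)f(X_1)\mid X_{S+1}]$. The first bound follows from $\|H^\top e-e\|\le Y$ and independence. The second follows from $\|He-e\|\le Y$ and Cauchy–Schwarz conditionally on $Z$. The third follows from $\|H-I\|\le\delta$.

(c) Use (5) and $\langle e,f^\perp\rangle=0$. For the bound on $h$, note that $\mathbb E[y_t^2\|X_t\|^2]\le3gd\tau\le gR$.

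(d) The variable $\xi_t$ is independent of $Z$ and of $X_1,\dots,X_t$. So the summands are orthogonal and have mean zero given $Z$. The bounds follow from $\gamma\sqrt{BR}=\delta\omega$ and $\|F-I\|\le\delta$.

(e) The Markov property gives
$$\langle h,Q^{kS}n_*\rangle=\sum_{t\in I_1}\sum_{t'\in I_{k+2}}\mathbb E[\xi_ty_{t'}\langle X_t,X_{t'}\rangle].$$
All covariances involved are nonnegative, so every coordinate contributes a nonnegative amount by Isserlis' formula. The slow coordinates contribute $m\tau\theta^{t'-t-1}\rho^{t'-t}$. For $k=0$, this is at least $m\tau\theta^{4S}\ge m\tau/2$. ∎

**Forgetting the large steps.** Put $p_b=r\|f_b^\circ\|$ and $s_b=\|f_b^\perp\|$. For $b>b_0$ we have $\kappa_b\le\delta_b\le q/8$, and Lemma 10 gives
$$p_b\le(1-\kappa_b/2)p_{b-1}+\kappa_bs_{b-1}+\varepsilon,\qquad s_b\le(1-q)s_{b-1}+\delta_bp_{b-1}+\delta_b\omega .$$
Let $\ell_b=\max(p_b,4s_b)$ and $\ell_*=16\delta_*\omega/q$. The two inequalities imply
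$$\ell_b\le\max\big(\ell_*,(1-\kappa_b/4)\ell_{b-1}\big)+\varepsilon .$$
Lemma 5(ii) gives $\ell_{b_0}\le T$, and we have $\ell_*\ge T^{-2}$. Let $b_1$ be the first index with $\sum_{b_0<b\le b_1}\kappa_b\ge20L$. Then $\ell_b\le2\ell_*$ for all $b\ge b_1$.

Define $\phi_b=\prod_{b<l\le N}(1-\kappa_l)$. The case assumption gives $\phi_{b_1+1}\le T^{-70}$.

**Accumulating the bias.** Let $\beta_b=-\langle e,f_b\rangle=\theta-\mathbb E(W_b)_{ii}$. For $b>b_1$, Lemma 10 gives
$$\beta_b\ge(1-\kappa_b)\beta_{b-1}+\gamma_b\langle h,f_{b-1}^\perp\rangle-C\delta_b^2r\ell_*-\varepsilon,\tag{6}$$
$$f_b^\perp=Q^Sf_{b-1}^\perp+\gamma_bn_*+E_b,\qquad E_b^\circ=0,\quad\|E_b\|\le C\delta_b\ell_*+\varepsilon.\tag{7}$$
Unroll (7) back to $b_1$ and use parts (c) and (e). For $b\ge b_1+2$,
$$\gamma_b\langle h,f_{b-1}^\perp\rangle\ge\frac{m\tau}{2R^2}\delta_b\delta_{b-1}-Cr\ell_*\delta_b\Big[(1-2q)^{b-1-b_1}+\sum_{b_1<l<b}(1-2q)^{b-1-l}\delta_l\Big]-\varepsilon .$$

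Insert this in (6), multiply by $\phi_b$, and sum over $b\ge b_1+2$. Put $\Lambda=\sum_{b\ge b_1+2}\phi_b\delta_b\delta_{b-1}$. For $b_1\le l<b$, monotonicity and $\kappa\le q$ give
$$\delta_b\le\delta_{l+1},\qquad \phi_b(1-2q)^{b-1-l}\le\phi_{l+1}(1-q)^{b-1-l}.$$
So the first term in the bracket contributes only $\varepsilon$, and the second contributes at most $Cr\ell_*\Lambda/q$. Also $\sum\phi_b\delta_b^2\le\Lambda$. We obtain
$$\beta_N\ge\Big(\frac{m\tau}{2R^2}-\frac{Cr\ell_*}{q}\Big)\Lambda-\varepsilon .$$
The two coefficients satisfy
$$\frac{r\ell_*}q=\frac{16\delta_*\sqrt{g/B}}{Rq^2}\le\frac{Cc_*}{RL^{3/2}},\qquad\frac{m\tau}{R^2}\ge\frac c{RL}.$$
For small $c_*$, it follows that $\beta_N\ge m\tau\Lambda/(4R^2)-\varepsilon$.

Finally, $\sum_{b\ge b_1+2}\phi_b\kappa_b=1-\phi_{b_1+1}\ge1/2$. By Cauchy–Schwarz,
$$\Lambda\ge r^{-4}\sum_{b\ge b_1+2}\phi_b\kappa_b^2\ge\frac{R^2}{4g^2N}.$$
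Hence $\beta_N\ge cm\tau S/(g^2T)$. Summing over the $\theta$ block gives
$$\mathcal R\ge mg\beta_N^2\ge\frac{c\,d^3\tau^2}{BL^3T^2}.$$
This is at least the second term of the minimum, and Theorem 3 follows. ∎

## E Upper Bounds: Proof of Theorem 4

As in [1], we first pass to independent buffers. Consecutive buffers, including their responses, are $u$ steps apart. By the Markov property, the KL divergence from their joint law to the product of their marginals is at most
$$-\tfrac N2\log\det\big(I-(AA^\top)^u\big)\le Nde^{-u/\tau}\le T^{-298}.$$
The moment bounds of Section A hold under both laws. By Pinsker's inequality and Cauchy–Schwarz, the two risks differ by $\varepsilon$. From now on the buffers are independent.

In (3), $\eta_t$ is now independent of $z_t$ and of all summands processed later. Therefore
$$\mathbb E\Big\|\sum_t\eta_tz_t\Big\|^2=d\sum_t\mathbb Ez_t^2\le d\sum_b\gamma_b\,\mathbb E\big(\|\psi^b\|^2-\|H_b\psi^b\|^2\big).\tag{8}$$

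Let $\Pi_\lambda$ project on the eigenspaces of $G$ with eigenvalue below $\lambda$. Since $A$ is normal, the reflection $I-2\Pi_\lambda$ commutes with $A$ and preserves the law of a buffer. Hence $\mathbb EH_b$ commutes with $\Pi_\lambda$.

**Lemma 11.** *Consider one buffer with step $\gamma$ and product $H$. Let $\psi$ be independent of the buffer, with $\|\psi\|^2\le\tau$. Put $\mathsf D=\mathbb E\|\psi\|^2-\mathbb E\|H\psi\|^2$. Then*
$$\mathbb E\|\Pi_\lambda H\psi\|^2\le\mathbb E\|\Pi_\lambda\psi\|^2+C\gamma\lambda RL\,\mathsf D+\varepsilon.\tag{9}$$
*If $\lambda\le B$ and $\gamma\lambda RL\le1$, then also*
$$\mathsf D\ge c\gamma\lambda B\big(\mathbb E\|\psi\|^2-2\,\mathbb E\|\Pi_\lambda\psi\|^2\big)-\varepsilon.\tag{10}$$

*Proof.* We may assume $\gamma>0$. Let $\psi_t=P_{t-1}\cdots P_1\psi$ and $z_t=\gamma\langle\bar X_t,\psi_t\rangle$. Then $\psi-\psi_t=\sum_{s<t}z_s\bar X_s$ and $\sum_s\mathbb Ez_s^2\le\gamma\mathsf D$. Except with probability $T^{-200}$, we have $\|\Pi_\lambda X_s\|^2\le C_0d\lambda L$. Cauchy–Schwarz gives
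$$\mathbb E\|\Pi_\lambda(\psi_t-\psi)\|^2\le C\gamma\lambda RL\,\mathsf D+\varepsilon\qquad(t\le B+1).\tag{11}$$
Given $\psi$, the vector $\Pi_\lambda H\psi$ has mean $(\mathbb EH)\Pi_\lambda\psi$, whose norm is at most $\|\Pi_\lambda\psi\|$. Its variance is at most its second moment about $\Pi_\lambda\psi$. This proves (9).

For (10), let $n=\min(B,\lfloor1/(\gamma R)\rfloor)$, so $n\ge\lambda$. The buffer contains at least $B/(2n)$ disjoint windows of length $n$. In a window starting at $t_0$,
$$\gamma\langle\bar X_t,\psi_{t_0}\rangle=z_t+\gamma\sum_{t_0\le s<t}\langle\bar X_t,\bar X_s\rangle z_s .$$
Since $\gamma Rn\le1$, summing over the window gives $\gamma^2\sum\langle\bar X_t,\psi_{t_0}\rangle^2\le4\sum z_t^2$.

Given the earlier states, the $k$th state of the window has covariance at least $\sum_{l<k}(AA^\top)^l$. On the eigenspace $\{G=g\}$, this equals $g(1-(1-1/g)^k)\ge\frac12\min(g,k)$. By Lemma 5(i), the window lowers the second moment by at least
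$$\tfrac1{16}\gamma\lambda n\,\mathbb E\|(I-\Pi_\lambda)\psi_{t_0}\|^2-\varepsilon .$$
By (11), this expectation is at least $\mathbb E\|\psi\|^2-2\mathbb E\|\Pi_\lambda\psi\|^2-C\mathsf D-\varepsilon$. Sum over the windows, and move the term in $\mathsf D$ to the left using $\gamma\lambda B\le C$. ∎

*Proof of Theorem 4(a).* The range of $\gamma$ forces $T\ge CLR$, so $NB\ge T/4$. By (2), the initial-error term in (3) contributes at most $d\tau e^{-\gamma T/16}+\varepsilon\le1/T$.

Let $v$ be a unit eigenvector of $G$ with eigenvalue $g$, and put $\lambda=\min(g,1/(\gamma RL))$. The matrix $\mathbb EH$ preserves this eigenspace. By (10) and Jensen's inequality, its norm there is at most $1-c\gamma\lambda B$.

Let $\Delta_b$ be the noise part of $W_b-A$. Applied to a single iterate, (8) telescopes to $\mathbb E\Delta_b^\top\Delta_b\preceq d\gamma I$. For $l\ge b$, the mean of $\Delta_l$ given the first $b$ buffers is $\Delta_b(\mathbb EH)^{l-b}$. Hence
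$$|\mathbb E\langle\Delta_bv,\Delta_lv\rangle|\le d\gamma(1-c\gamma\lambda B)^{l-b}.$$
The tail average of $\Delta_bv$ therefore has second moment at most $Cd/(T\lambda)$. Multiply by $g$, use $g/\lambda\le1+\gamma RL\tau$, and sum over an eigenbasis. ∎

*Proof of Theorem 4(b).* Put $\gamma_0=C_1KL/T$. Since $K\le2L$, the assumption on $T$ makes $K\gamma_0RL$ smaller than any prescribed constant. It also ensures that each epoch contains at least $T/(8K)$ updates. Define
$$\Psi_b=H_b\cdots H_NG^{1/2},\qquad M_b=\mathbb E\|\Psi_b\|_F^2,\qquad U=\sum_b\gamma_b(M_{b+1}-M_b).$$
By (3) and (8), $\mathcal R\le2M_1+2dU$.

Apply (9) to the columns of $\Psi_{b+1}$ and sum over buffers. For all $b$ and all $\lambda\ge1$,
$$\mathbb E\|\Pi_\lambda\Psi_b\|_F^2\le\lambda F,\qquad F:=2d+CRL\,U .$$
In epoch $k$, apply (10) with $\lambda=2^k$, so that $\gamma_b\lambda=\gamma_0$. This gives
$$M_b-2^{k+1}F\le(1-c\gamma_0B)(M_{b+1}-2^{k+1}F)+\varepsilon .$$
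Let $M^{(k)}$ be the value of $M_b$ at the first buffer of epoch $k$. Always $M_b\le d\tau$, and for large $C_1$ the contraction factor over an epoch is at most $T^{-3}$. Thus $M^{(k)}\le3\cdot2^kF$. The same bound holds for $M^{(K)}:=\operatorname{Tr}G\le d\,2^K$. Consequently,
$$U\le\sum_{k<K}2^{-k}\gamma_0M^{(k+1)}\le6K\gamma_0(2d+CRL\,U).$$
Since $K\gamma_0RL$ is small, this implies $U\le24K\gamma_0d$.

In epoch $0$ we have $\Pi_1=0$, so (10) gives $M_1\le d\tau T^{-3}+\varepsilon\le1/T$. Therefore $\mathcal R\le Cd^2K^2L/T\le Cd^2L^3/T$. ∎
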